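# Repeated Nudging When Every Nudge Decays Differently: Minimax Regret and a Threshold at Three Hidden Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can create nudges of $K$ types at a cost and use each nudge at most $M$ times. We let every nudge have its own hidden reward curve, drawn from an arbitrary unknown distribution for its type, and we compete with the optimal policy that knows these distributions. Rewards are Gaussian and nudges age with use. The curves are non-increasing and belong to a known analytic family with $d$ parameters, one of which is an intercept.

For $d\le3$, we prove that regret $\tilde O(\sqrt{KMT})$ is achievable over $T\ge KM$ rounds. This covers nudges that differ in lasting effect, novelty effect and decay rate. The rate is optimal in the worst case if the family contains the constant curves, $K\ge2$, and $T$ exceeds a constant multiple of $KM$. For $d\ge4$, fixed $K\ge2$ and the same horizons, the minimax regret over such families and costs is
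$$\tilde\Theta\big(\min\{M^{(d-1)/4}T^{1/2},\ M^{1/(d-1)}T^{(d-2)/(d-1)}\}\big).$$
The upper bounds rest on crediting each reward to the age at which its collection becomes certain. The results are statistical, and we make no claim of computational efficiency.

*Key words:* repeated nudging, empirical Bayes, optimal stopping, minimax regret

## 1. Introduction

Platforms keep users engaged with reminders, comparisons and other nudges. A nudge wears out with repetition, so the platform must decide when to pay for a new one. Kalvit and Singhvi formulate this as a bandit problem. They show that replacing the nudge at a fixed age is nearly optimal, and they learn the best type and age with regret $\tilde O(\sqrt{KMT})$.

In their model, all nudges of a type have the same reward curve. They note that their field data cannot confirm that a new nudge restores the reward. Yet two wordings of one reminder may behave very differently: one fails at once, another works for a week, and a third keeps working. The platform should then watch each nudge and decide whether to keep it. Fixed replacement ages can incur linear regret (Remark 2).

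The right decision depends on the distribution of curves within a type, and learning it presents three difficulties. First, recovering a distribution through Gaussian noise is possible only at logarithmic rates in general (Fan 1991). Second, the platform censors its own data, since it never sees how a discarded nudge would have aged. Third, the optimal rule can depend on a nudge's whole reward history. We determine what it costs to learn this rule while using it.

### 1.1. Contributions

- *A model with nudge-specific decay.* Each nudge draws its curve from an unknown, unrestricted distribution on a known $d$-parameter family (Assumption 1). With Gaussian noise and ageing by use, repeating one stopping rule is nearly optimal when the distributions are known (Theorem 1).
- *Three hidden parameters cost no more than one.* For $d\le3$, regret $\tilde O(\sqrt{KMT})$ is achievable for all $T\ge KM$, with no additional burn-in term (Theorem 3). Two constant curves already force this rate when $K\ge2$ and $T/(KM)$ exceeds a constant (Theorem 2(a)).
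- *The fourth parameter changes the rate.* For $d\ge4$ and fixed $K\ge2$, we give bounds that match up to logarithms in $M$ and $T$, in the worst case over families and costs (Theorems 2(b) and 3).
- *A method for crediting rewards.* A reward well above break-even will be collected by any sensible rule that keeps the nudge through a short initial period. We credit the reward to that period. Late ages then carry little value, although they reveal much detail.

## 2. Literature Review

**Nudging and decaying rewards:** The closest work is that of Kalvit and Singhvi. They allow arbitrary non-increasing curves and sub-Gaussian noise, but no variation within a type, so neither model contains the other. Rotting bandits (Levine et al. 2017, Seznec et al. 2019) have finitely many arms and no regeneration.

**Bandits with a supply of new arms:** Infinitely many-armed bandits (Berry et al. 1997), including their rotting version (Kim et al. 2022), measure regret against the best possible mean and restrict the distribution of arms. Chakrabarti et al. (2008) design policies for mortal arms from a known payoff distribution, and Jia et al. (2023) study short-lived arms under a known prior. Our benchmark is the optimal policy, which must itself test each nudge.

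**Learning to stop:** Optimality of never returning to an arm appears in Banks and Sundaram (1992) and Schmit et al. (2019), and Theorem 1 is a routine version of that principle. Schmit et al. minimize the time to a discovery, and they name unknown priors and novelty effects as open directions. We treat both under a reward objective. Adusumilli et al. (2026) study empirical Bayes estimation after adaptive experiments. Gast et al. (2022) learn index policies for arms with finitely many observed states. We know of no earlier minimax rate for our setting.

**Techniques:** We borrow moment approximation of Gaussian mixtures (Ghosal and van der Vaart 2001) and estimation by bounded pairwise tests (Birgé 2006). Lemma 3 plays the role of an eluder bound (Russo and Van Roy 2013), and its proof uses the shrinking argument of Blum and Kalai (1999). Our crediting scheme is related to the multi-step estimates that Xu et al. (2021) use at states whose optimal action is settled.

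### Outline of the Paper

§3 gives the model and §4 treats known distributions. §5 contains the lower bounds, the algorithm and its guarantee. Proofs are in the appendices.

## 3. Model and Problem Formulation

**Notation.** Write $\langle x,y\rangle_s=\sum_{j\le s}x_jy_j$, with associated norm $\|x\|_s$. For a signed measure $\nu$, let $\nu(u)=\int u\,d\nu$ and $\|\nu\|=\sup_{|u|\le1}\nu(u)$. With $\Lambda$ from Assumption 1, put
$$L=\Lambda+100d\log(2T).$$
We write $a\lesssim b$ if $a\le L^Cb$, where $C$ depends only on $d$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide the same factor. Throughout, $T\ge KM$.

In each of $T$ rounds, the platform sends one nudge. It either reuses a nudge sent fewer than $M$ times, or creates one of type $\kappa\in[K]$ at a known cost $c_\kappa\in[0,M]$. A new nudge receives an independent hidden parameter $\theta\sim F_\kappa$, where the *prior* $F_\kappa$ is any distribution on $[0,1]^d$. Its $j$-th use yields
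$$X_j=\mu_j(\theta)+\xi_j,$$
where the $\xi_j$ are independent standard normal variables. We call $j$ the age.

**Assumption 1 (Analytic Decay).** *The curves are known functions of $\theta$, are non-increasing in $j$, and have the form*
$$\mu_j(\theta)=\theta_1+\psi(\log j,\theta_2,\dots,\theta_d).$$
*For some $\Lambda\ge1$, $\psi$ extends holomorphically, with $|\psi|\le\Lambda$, to the points within coordinatewise distance $1/\Lambda$ of $[0,\log M]\times[0,1]^{d-1}$.*

**Example 1 (Lasting Effect, Novelty and Decay Rate).** Let $\mu_j(\theta)=\theta_1+\theta_2\,g(\rho j)$ with $\rho=\rho_{\min}^{1-\theta_3}\rho_{\max}^{\theta_3}$. Take $g(x)$ to be $e^{-x}$, $2/(1+e^x)$ or $1/(1+x)$. Each is bounded and holomorphic for $|\arg x|\le\pi/4$. Assumption 1 therefore holds with $d=3$ and $\Lambda=O(1+\log(\rho_{\max}/\rho_{\min}))$. The first two are the decay shapes in the synthetic experiments of Kalvit and Singhvi.

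Let $\mathrm{OPT}_T$ be the largest expected reward, net of costs, of a policy that knows the priors but does not see the hidden parameters. The regret $\mathfrak R(T)$ of a policy is $\mathrm{OPT}_T$ minus its expected net reward.

**Remark 1 (Calendar Ageing).** A policy that never returns to an abandoned nudge sees the same rewards whether nudges age with use or with time. Our algorithm is such a policy. Under calendar ageing, its guarantee holds against the best policy of this kind.

## 4. A Near-Optimal Index Policy Under Complete Information

A *rule* is a stopping time $\tau\in[M]$ for the rewards of one nudge. Its value at a *charge* of $\lambda$ per use is
$$V_\lambda(F,\tau)=\mathbb E_F\sum_{j\le\tau}(X_j-\lambda).$$
The maximum over rules is attained by backward induction, and it is continuous and strictly decreasing in $\lambda$. Define the index $\lambda_\kappa$ by $\max_\tau V_{\lambda_\kappa}(F_\kappa,\tau)=c_\kappa$, and put $\lambda^*=\max_\kappa\lambda_\kappa$.

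An *episodic* policy repeatedly chooses a type $\kappa_n$ and a rule $\tau_n$, creates a nudge, and uses it until the rule stops.

**Theorem 1 (Repeating One Rule Is Nearly Optimal).** *Let $b$ bound all $|\mu_j|$ on the supports of the priors. Then*
$$T\lambda^*-(2b+1)M\le\mathrm{OPT}_T\le T\lambda^*.$$
*Every episodic policy satisfies*
$$\mathfrak R(T)\le\mathbb E\sum_n\big[c_{\kappa_n}-V_{\lambda^*}(F_{\kappa_n},\tau_n)\big]+(2b+1)M,\tag{1}$$
*where the sum is over episodes begun by round $T$.*

## 5. Regret Minimization Under Unknown Priors

### 5.1. Statistical Complexity

**Theorem 2 (Lower Bounds).** *Let $K\ge2$ and $T\ge C_0KM$, where $C_0$ is a sufficiently large absolute constant.*

*(a) Suppose the family contains the constant curves $0$ and $1$, and costs are zero. Every policy has $\mathfrak R(T)=\Omega(\sqrt{KMT})$ for some priors.*

*(b) Let $d\ge4$. There are a family with $\Lambda=2d$ and a common cost in $[0,M]$, both depending on $M$ and $T$, such that every policy has, for some priors,*
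$$\mathfrak R(T)=\tilde\Omega\big(\min\{M^{(d-1)/4}T^{1/2},\ M^{1/(d-1)}T^{(d-2)/(d-1)}\}\big).$$

In (a), the platform must find the type that most often produces a rare good nudge. In (b), the early shape of a curve predicts its lasting effect, and this association must be learned separately for each shape.

**Remark 2 (Fixed Replacement Ages).** In the instances for (a), a nudge has mean $1$ with probability $O(1/M)$ and mean $0$ otherwise. Policies that fix each nudge's lifetime in advance earn $O(T/M)$, while the optimum earns $\Omega(T)$.

### 5.2. An Optimistic Algorithm

Fix an accuracy $\eta\in[T^{-1/2},1]$. The algorithm works in stages, each with a fixed charge $|\lambda|\le L$. We first describe the quantities used within a stage.

#### 5.2.1 Crediting Rewards

**Lemma 1 (Forecasting).** *There is $1\le A\lesssim1$ such that, for all $j,\theta,\theta'$:*

*(a) $|\mu_j(\theta)-\mu_j(\theta')|\le A\|\theta-\theta'\|_\infty$.*

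*(b) There are weights $(a_{j,i})_{j/2<i<j}$, independent of $\theta$ and of Euclidean norm at most $A/\sqrt j$, with $|\mu_j(\theta)-\sum_ia_{j,i}\mu_i(\theta)|\le A/\sqrt j$.*

*(c) For $k\ge1$, $\mu_j$ is uniformly within $e^{-k}$ of a polynomial in $\theta$ of degree $\lesssim k$.*

Define forecasts and tolerances by
$$\hat\mu_j=\sum_{j/2<i<j}a_{j,i}X_i,\qquad e_j=2LA/\sqrt j.$$
A rule is *admissible* if, after $j-1\ge1$ uses, it continues whenever $\hat\mu_j>\lambda+e_j$ and stops whenever $\hat\mu_j<\lambda-e_j$.

**Layers.** Let $t_0=0$ and
$$t_\ell=\min\{M,\ t_{\ell-1}+\max(1,\lfloor t_{\ell-1}/(4A^2)\rfloor)\}.$$
Layer $\ell$ consists of the ages in $(t_{\ell-1},t_\ell]$. There are $\lesssim1$ layers.

Age $j$ is *secured* at $\ell$ if $t_\ell\le j/2$ and $\hat\mu_j>\lambda+3e_{t_\ell}$. We *credit* age $j$ to the first layer at which it is secured, or to its own layer if there is none. Call that layer $\ell(j)$, and put
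$$Y_\ell=\sum_{2t_\ell\le j\le M:\ \ell(j)=\ell}(X_j-\lambda).$$
This variable depends only on rewards after age $t_\ell$. With high probability, an admissible rule that reaches $t_\ell$ collects all its terms (Lemma 4), so the algorithm computes it from the ages it observes.

Clip $Y_\ell$ to the range of $\{0,\pm1,\pm2,\pm4,\dots,\pm2^{\lceil L\rceil}\}$. Then round it randomly, without bias, to an adjacent point $\tilde Y_\ell$ of this set.

If $\tau>t_{\ell-1}$, the nudge's *record* in layer $\ell$ is the pair $(x,y)$. Here $x=(X_1,\dots,X_{\tau\wedge t_\ell})$, while $y=\tilde Y_\ell$ if $\tau\ge t_\ell$ and $y=0$ otherwise. The payoff of the record is
$$Z_\ell=y+\sum_{j\le\tau\wedge t_\ell:\ \ell(j)=\ell}(X_j-\lambda).$$

**Cells.** Let $\mathcal N_\ell$ be the grid of mesh $1/\lceil\sqrt{t_\ell}\rceil$ in $[0,1]^d$. A *cell* is a pair $\gamma=(\ell,z)$ with $z\in\mathcal N_\ell$. Define
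$$m_\gamma=\#\{j\le M:|\mu_j(z)-\lambda|\le11e_{t_\ell}\},\qquad w_\gamma=\frac{m_\gamma}{\eta t_\ell}.$$
Call $z$ *compatible* if, for $s=t_{\ell-1}$ and every $\theta'$,
$$|\langle X-\mu(z),\mu(\theta')-\mu(z)\rangle_s|\le5LA\big(1+\|\mu(\theta')-\mu(z)\|_s\big).$$
Let $z_\ell$ be a compatible point with the largest $m_{(\ell,z)}$. Use a fixed order for ties and a fixed default if no point is compatible. The nudge *visits* $(\ell,z_\ell)$ if $\tau>t_{\ell-1}$.

A cell is *active* if $\eta^2t_\ell\le1$ and $m_\gamma\ge\eta^2t_\ell^2$.

Fix $j$ and $z_2,\dots,z_d$. Since $z_1$ is an intercept, only $\lesssim1$ of its values satisfy the inequality defining $m_\gamma$. Thus $\sum_zm_{(\ell,z)}\lesssim Mt_\ell^{(d-1)/2}$, and
$$\sum_{\gamma\text{ active}}w_\gamma\lesssim W:=\frac M\eta\min\{M,\eta^{-2}\}^{(d-3)^+/2}.\tag{2}$$

This count explains the threshold. At the resolution available at age $t$, about $t^{(d-1)/2}$ cells are near break-even for any given use. The squared size of a credited mean is about $1/t$. These factors balance at $d=3$.

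#### 5.2.2 Learning Each Cell

Let $P^\gamma_{F,\tau}$ be the law of the record, restricted to the event that $\gamma$ is visited. Let $\bar Z_\gamma$ be $Z_\ell$ clipped to $[-Bw_\gamma,Bw_\gamma]$, where $B\lesssim1$ comes from Lemma 4. Define the *score*
$$U(F,\tau)=\sum_{\gamma\text{ active}}P^\gamma_{F,\tau}(\bar Z_\gamma).$$

**Lemma 2 (Cells Have Low Dimension).** *For each cell $\gamma$, there are $2\le D\lesssim1$, vectors $v(F)\in[-1,1]^D$, and linear maps $\mathcal A_\tau$ into signed measures such that, for all $F$ and admissible $\tau$,*
$$\|P^\gamma_{F,\tau}-\mathcal A_\tau v(F)\|\le e^{-L},\qquad\|\mathcal A_\tau v\|\le e^D\|v\|_\infty.$$
*Moreover, $P^\gamma_{F,\tau}$ has density $\chi_\tau f_F$ with respect to a fixed measure, where $\chi_\tau$ is an indicator independent of $F$ and $f_F$ is independent of $\tau$.*

Partition $[-1,1]^D$ into cubes of side at most $e^{-D-L}$, and choose one prior from each occupied cube. Every $F$ then has a *representative* $F^\gamma$ with $\|P^\gamma_{F,\tau}-P^\gamma_{F^\gamma,\tau}\|\le3e^{-L}$ for all admissible $\tau$.

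For representatives $G,G'$, let $u_{G,G'}$ be $(f_{G'}-f_G)/(2f_G)$ clipped to $[-1,1]$, with value $1$ where $f_G=0$. These functions form a set $\mathcal U_\gamma$ of tests. Put
$$\beta=4L+4\max_\gamma\log|\mathcal U_\gamma|\lesssim1.$$
Write $u_n$ for the value of a test on the record of episode $n$, or $0$ if its cell was not visited. A prior $F$ is *refuted* for type $\kappa$ if some active $\gamma$ and $u\in\mathcal U_\gamma$ satisfy
$$\sum_n\big[P^\gamma_{F^\gamma,\tau_n}(u)-u_n-u_n^2/4\big]>\beta+1.\tag{3}$$
The sum is over the completed type-$\kappa$ episodes of the current stage.

The algorithm uses two numbers, $\epsilon\lesssim\eta$ and $\Gamma\lesssim\eta T+KW$, fixed in Lemmas 5 and 7. If $\epsilon>1$, it simply uses every nudge $M$ times.

> **Algorithm 1: Optimistic Nudging with Secured Rewards**
>
> - **Initialize:** an interval $[\lambda_-,\lambda_+]=[-\Lambda-2,\Lambda+2]$, whose current width is denoted $\omega$.
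> - **A stage at charge $\lambda$:** Start with no data. Repeatedly choose a type $\kappa$, a prior $\hat F$ not refuted for $\kappa$, and an admissible $\tau$ with $U(\hat F,\tau)\ge c_\kappa$. Play the episode $(\kappa,\tau)$. If there is no such choice, the stage *halts*.
> - **While** $\omega>8\Gamma/T$: Run a stage at the midpoint $\lambda$ until it halts or has used at least $8\Gamma/\omega+ML$ rounds. If it halts, set $\lambda_+=\lambda+\omega/4$. Otherwise set $\lambda_-=\lambda-\omega/4$.
> - **Finally:** Run a stage at $\lambda_--\epsilon$. If it halts, play arbitrary episodes.

**Dynamics.** A stage plays any rule that could plausibly earn $\lambda$ per round. Either the rules do nearly that well, or every prior supporting them is refuted. The outer loop uses this evidence to locate $\lambda^*$, and all play ends at round $T$. Refutation depends only on representatives, so the choices in a stage can be restricted to a finite list fixed at its start.

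**Theorem 3 (Regret of Algorithm 1).** *Under Assumption 1, for all priors, all costs in $[0,M]$ and all $T\ge KM$,*
$$\mathfrak R(T)\lesssim\eta T+\frac{KM}\eta\min\{M,\eta^{-2}\}^{(d-3)^+/2}.$$
*With the best choice of $\eta$,*
$$\mathfrak R(T)\lesssim\begin{cases}\sqrt{KMT},&d\le3,\\[2pt] \min\{M^{(d-1)/4}\sqrt{KT},\ (KM)^{1/(d-1)}T^{(d-2)/(d-1)}\},&d\ge4.\end{cases}$$

**Corollary 1 (Nudge-Specific Decay Rates).** *In Example 1, with $K\ge2$ and $T\ge C_0KM$, the minimax regret over priors and costs is $\tilde\Theta(\sqrt{KMT})$. This is also the rate when every curve is known to be constant.*

## 6. Concluding Remarks

For analytic non-increasing curves, a platform can compete with the optimal adaptive policy without recovering the distribution of nudges. Variation in lasting effect, novelty and decay rate together costs no more, up to logarithms, than variation in lasting effect alone.

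Three questions remain. Algorithm 1 searches over priors and rules, and an efficient counterpart is unknown to us. For $d\ge4$, our bounds do not settle the dependence on $K$. Finally, under calendar ageing it may pay to set a nudge aside and inspect it later, and we do not compete with such policies.

## References

Adusumilli, K., J. Gu, J. Tao. 2026. Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

Banks, J., R. Sundaram. 1992. Denumerable-armed bandits. *Econometrica* 60.

Berry, D., R. Chen, A. Zame, D. Heath, L. Shepp. 1997. Bandit problems with infinitely many arms. *Ann. Statist.* 25.

Birgé, L. 2006. Model selection via testing. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Blum, A., A. Kalai. 1999. Universal portfolios with and without transaction costs. *Machine Learning* 35.

Chakrabarti, D., R. Kumar, F. Radlinski, E. Upfal. 2008. Mortal multi-armed bandits. *NeurIPS*.

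Fan, J. 1991. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Gast, N., B. Gaujal, K. Khun. 2022. Reinforcement learning for Markovian bandits: Is posterior sampling more scalable than optimism? arXiv:2106.08771.

Ghosal, S., A. van der Vaart. 2001. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Jia, S., A. Li, R. Ravi, N. Oli, P. Duff, I. Anderson. 2023. Short-lived high-volume multi-A(rmed)/B(andits) testing. arXiv:2312.15356.

Kalvit, A., D. Singhvi. Online learning for repeated nudging. Working paper.

Kim, J., M. Vojnovic, S. Yun. 2022. Rotting infinitely many-armed bandits. *ICML*.

Levine, N., K. Crammer, S. Mannor. 2017. Rotting bandits. *NeurIPS*.

Russo, D., B. Van Roy. 2013. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

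Schmit, S., V. Shah, R. Johari. 2019. Optimal testing in the experiment-rich regime. *AISTATS*.

Seznec, J., A. Locatelli, A. Carpentier, A. Lazaric, M. Valko. 2019. Rotting bandits are no harder than stochastic ones. *AISTATS*.

Trefethen, L. N. 2013. *Approximation Theory and Approximation Practice*. SIAM.

Xu, H., T. Ma, S. Du. 2021. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*.

## A. Complete Information: Proof of Theorem 1

Draw in advance the parameters and all $M$ rewards of $T$ potential nudges of each type. Fix one nudge, and condition on all the others and on the policy's randomness. Either this nudge is never created, or its number of uses is a rule $\tau$ for its own rewards. Hence, for any policy,
$$T\lambda^*-\mathbb E[\text{net reward}]=\sum_{\text{nudges}}\mathbb E\big[\mathbb 1\{\text{created}\}\big(c_\kappa-V_{\lambda^*}(F_\kappa,\tau)\big)\big].\tag{4}$$
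Every term is nonnegative, so $\mathrm{OPT}_T\le T\lambda^*$.

For an episodic policy, let the last episode finish, at a time $T'\in[T,T+M)$. The expected sum in (1) equals $\lambda^*\mathbb ET'$ minus the expected net reward through $T'$. Each extra round has mean at most $b$, and $|\lambda^*|\le b+1$. This proves (1), even with $T\lambda^*$ in place of $\mathrm{OPT}_T$. Repeating an optimal type and rule makes the sum zero, which gives the lower bound on $\mathrm{OPT}_T$. ∎

## B. Technical Preliminaries

**Proof of Lemma 1.** Part (a) follows from Cauchy's estimate.

A function bounded by $Q$ and holomorphic inside a Bernstein ellipse of parameter $r$ has $n$-th Chebyshev coefficient at most $2Qr^{-n}$ in absolute value (Trefethen 2013, Theorem 8.1). Applying this in each coordinate, with $r=1+\Omega(1/\Lambda)$, proves (c).

For (b), let $j\ge2$. The function $t\mapsto\theta_1+\psi(\log t,\theta_2,\dots,\theta_d)$ is holomorphic and bounded by $L$ within distance $j/(8\Lambda)$ of $[j/2,j]$. On that interval it is therefore within $e^{-L}$ of a polynomial of degree $n\lesssim1$, with $n$ independent of $j$ and $\theta$. For $j<16n^2$, take all weights zero.

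For larger $j$, Markov's polynomial inequality gives $\sup|p'|\le4n^2\sup|p|/j$ on $[j/2,j]$, for every $p$ of degree at most $n$. So $|p|\ge\frac12\sup|p|$ at no fewer than $j/(16n^2)$ integers of $(j/2,j)$. Consequently
$$p(j)^2\le\frac{64n^2}j\sum_{j/2<i<j}p(i)^2.$$
Evaluation at $j$ is thus represented by weights of norm at most $8n/\sqrt j$. Their error on $\mu(\theta)$ is at most $(1+8n)e^{-L}\le(1+8n)/\sqrt j$. ∎

**Lemma 3 (Convex Potential).** *Let $D\ge2$ and $b\ge1$. Let $\varphi_1,\dots,\varphi_N:\mathbb R^D\to[0,\infty)$ be convex and even, with $\varphi_n(v)\le e^D\|v\|_\infty$ and $\varphi_n(sv)\ge s^2\varphi_n(v)$ for $s\in[0,1]$. If $v_n\in[-2,2]^D$ and $\sum_{k\le n}\varphi_k(v_n)\le b$ for every $n$, then*
$$\sum_n\varphi_n(v_n)=O\big(bD^3(D+\log N)\big).$$

*Proof.* Put $\Phi_n=b^{-1}\sum_{k<n}\varphi_k$ and $J_n=\int_{[-2,2]^D}e^{-\Phi_n}$. For $x$ in the cube, the points $x^\pm=(1-1/D)x\pm v_n/D$ lie in the cube and satisfy $\Phi_n(x^\pm)\le\Phi_n(x)+1/2$.

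Since $v_n/D=(x^+-x^-)/2$, at least one of them lies in
$$E=\{\varphi_n\ge\varphi_n(v_n)/D^2\}.$$
Each map $x\mapsto x^\pm$ has Jacobian at least $1/4$. So the part of the integral $J_n$ over $E$ is at least $J_n/(8\sqrt e)\ge J_n/14$. It follows that
$$J_{n+1}\le J_n\exp\big(-\varphi_n(v_n)/(28bD^2)\big).$$
Finally, $J_1=4^D$, and $\Phi_{N+1}\le1$ whenever $\|x\|_\infty\le e^{-D}/N$. Take logarithms and sum. ∎

## C. Lower Bounds: Proof of Theorem 2

### C.1. Part (a)

Let $p=1/(4M)$, $\delta=\frac12\sqrt{KM/T}$ and $p'=(1+\delta)p$. In the base instance, every nudge has constant mean $1$ with probability $p$ and constant mean $0$ otherwise. Instance $\kappa$ changes $p$ to $p'$ for type $\kappa$ alone. Let $\lambda'$ be that type's index, and let $E_0,E_1$ denote expectations given the mean.

Consider stopping when $X_1+\dots+X_j\le j/2$, or at age $M$. This rule has $E_0\tau\le9$. Given mean $1$, it reaches age $M$ with probability bounded below by a positive constant. Hence $\lambda'=\Omega(1)$.

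By the definition of $\lambda'$, every rule satisfies $p'(1-\lambda')E_1\tau\le(1-p)\lambda'E_0\tau$. For any other type, therefore,
$$-V_{\lambda'}=(1-p)\lambda'E_0\tau-p(1-\lambda')E_1\tau\ge\frac\delta{1+\delta}(1-p)\lambda'E_0\tau\ge\frac{\delta\lambda'}2\mathbb E\tau.$$
The last step uses $pE_1\tau\le1/4$ and $(1-p)E_0\tau\ge3/4$. Let $T_\kappa$ count the rounds spent on type $\kappa$. By (4) and Theorem 1, the regret in instance $\kappa$ is at least $\frac12\delta\lambda'\,\mathbb E[T-T_\kappa]-3M$.

Choose $\kappa$ with $\mathbb ET_\kappa\le T/K$ in the base instance. Even if each nudge's mean is revealed at creation, the divergence from the base instance to instance $\kappa$ is at most $2\delta^2pT/K=1/8$. Pinsker's inequality gives $\mathbb ET_\kappa\le3T/4$ in instance $\kappa$. Taking $C_0$ large absorbs the term $3M$. ∎

### C.2. Part (b)

Constants here may depend on $d$. For integers $h\le M/7$ and $n$, let $\rho=L/h$ and
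$$\mu_j(\theta)=\theta_1+\sum_{r=1}^{d-1}\theta_{r+1}e^{-r\rho j}.$$
This family satisfies Assumption 1 with $\Lambda=2d$. It is enough to prove the bound up to an additive $O(M)$, because part (a) supplies regret $\Omega(M)$ on the same family.

All types have the same prior. The *shape* $u=(\theta_2,\dots,\theta_d)$ is uniform on $\{1/n,\dots,1\}^{d-1}$, a set of size $S=n^{d-1}$. A nudge is *good* if $\theta_1=\frac12+\Delta$ and *bad* if $\theta_1=\frac12-\Delta$. We randomize how quality depends on shape and bound the average regret.

**Recognizing shapes.** The functions $e^{-rx}$, $0\le r<d$, are linearly independent on $[0,1]$. By convergence of Riemann sums, curves of different shapes are at distance $\Omega(\rho^{-1/2}/n)$ over the first $h$ ages, once $\rho$ is small. If $h\ge C_1L^3n^2$ for a large $C_1$, this distance exceeds $L$. The shape can then be read from $h$ rewards with error probability at most $e^{-L}$. The exponential terms after age $h$ total at most $dMe^{-L}$. Both errors are negligible below.

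**Costs.** Set the cost $c$ equal to the expected sum of the exponential terms over all $M$ ages. Then $h/(12L)\le c\le h$. Using every nudge $M$ times shows $\lambda^*\ge\frac12-\Delta$.

Let $T_+$ and $T_-$ count the uses of good and bad nudges. Creation of a nudge is independent of its shape, so
$$\mathbb E[\text{net reward}]\le T/2+\Delta\,\mathbb E[T_+-T_-].\tag{5}$$
Means are at most $d$. If the expected total cost exceeds $dT$, the net reward is negative, and the reward bounds below hold trivially. Otherwise, more than $N=\lceil20dT/c\rceil=O(LT/h)$ nudges are created with probability at most $1/20$.

Put $n_0=\lceil(C_2L^2T/M)^{1/(d-1)}\rceil$ and $h_0=\lceil C_1L^3n_0^2\rceil$. The constants $C_2,C_3$ will be large.

**Case I: $h_0\le M/(C_3L)$.** Take $n=n_0$ and $h=h_0$. Let $q>0$ be the probability that a random walk with $\mathcal N(1,1)$ steps stays positive. Set
$$a=7/q,\quad f=1/(120a),\quad k=\lceil h/f\rceil,\quad\Delta=k^{-1/2},\quad p=ak/M.$$
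Make each shape *fertile* independently with probability $f$. A nudge of fertile shape is good with probability $p$. All other nudges are bad.

An informed policy reads the shape at age $h$ and stops unless it is fertile. It then continues in blocks of $k$ uses. It stops when the sum of rewards since age $h$, less $\frac12$ and the exponential terms for each use, is nonpositive. Bad nudges last at most three blocks in expectation, and good ones reach age $M$ with probability at least $q$.

Suppose the fraction $\hat f$ of fertile shapes is at least $f/2$. The expected net gain per nudge above the rate $\frac12$ is then at least $\Delta(\hat fpqM-3\hat fk-h)\ge2\Delta\hat fk$, up to negligible terms. The expected duration is $O(\hat fk)$. Since $\mathbb P(\hat f<f/2)\le4/(fS)$, a large $C_2$ gives $\mathbb E\lambda^*\ge\frac12+\Omega(\Delta)$.

Now run any learner until it is about to create nudge $N+1$. Call a good nudge *alone* if no other among the first $N$ is good and has the same shape. Good nudges that are not alone receive, in expectation, at most
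$$MN^2p^2/S=O(L^2T^2/(MS))\le T/10$$
uses.

Fix one nudge. Condition on all shapes, on the qualities and rewards of the others, and on the learner's randomness. If no other nudge of its shape is good, this nudge is good with conditional probability at most $fp$. Its number of uses $\tau$ is a stopping time, possibly zero. Write $P_+,P_-$ for its stopped laws given good and bad quality.

We have $P_+(E)\le2P_-(E)+2\,\mathrm{KL}(P_-\|P_+)$ for every event $E$, by comparison with Hellinger distance. The divergence equals $2E_-\tau/k$. Hence $P_+(\tau>k)\le6E_-\tau/k$, and
$$E_+\tau\le k+6(M/k)E_-\tau.$$
Good nudges that are alone thus receive at most $fpkN+12faT\le T/5$ uses in expectation, for large $C_3$. Adding $T/20$ for later rounds gives $\mathbb ET_+\le T/2$. By (5), the learner earns at most $T/2$. Its regret is $\Omega(\Delta T)-O(M)$, where $\Delta\gtrsim(M/T)^{1/(d-1)}$.

**Case II: $h_0>M/(C_3L)$.** Now $(T/M)^{1/(d-1)}\gtrsim\sqrt M$. Take
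$$h=\lfloor M/7\rfloor,\qquad n=\big\lfloor\min\{(T/M)^{1/(d-1)},\sqrt{h/(C_1L^3)}\}\big\rfloor.$$
If $n<10$, then $M\lesssim1$ and part (a) suffices, with any $\rho$. Otherwise $1000\le S\le N$ and $S\gtrsim M^{(d-1)/2}$.

Give each shape an independent uniform sign $s_u$, and let $\theta_1=\frac12+s_u\Delta$, where
$$\Delta=\frac{T\sqrt S}{20(MN)^{3/2}}\gtrsim\sqrt{S/T}.$$
An informed policy continues from age $h$ to age $M$ exactly for the good shapes. With probability at least $1-9/S$, a third or more of the shapes are good. Its net gain per nudge is then at least $\Delta(M/3-2h/3)\ge5\Delta M/21$, up to negligible terms. Hence $\mathbb E\lambda^*\ge\frac12+\Delta/5$.

Let $N_u$ count the nudges of shape $u$ among the first $N$. Let $T_u\le MN_u$ count their uses before nudge $N+1$ is created. Given the shapes and the other signs, flipping $s_u$ changes the law of these nudges' rewards by at most $\Delta\sqrt{MN_u}$ in total variation. Since $\mathbb EN_u^2\le2(N/S)^2$,
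$$\sum_u\mathbb E[s_uT_u]\le\frac\Delta2\sum_u\mathbb E(MN_u)^{3/2}\le\frac{\Delta(MN)^{3/2}}{\sqrt S}=\frac T{20}.$$
By (5), the learner earns at most $T/2+\Delta T/10$. Its regret is at least $\Delta T/10-O(M)$, where $\Delta T\gtrsim M^{(d-1)/4}\sqrt T$. ∎

## D. Regret Analysis of Algorithm 1

### D.1. Bounds Along One Reward Path

Generate all $M$ rewards of every nudge, including unobserved ones. Call a nudge *typical* if:

- **(T1)** $|\xi_j|\le L$ and $|\hat\mu_j-\mu_j(\theta)|\le e_j$ for every $j$.
- **(T2)** $|\langle\xi,\delta\rangle_s|\le4LA(1+\|\delta\|_s)$ for every $s$ and every difference $\delta$ of two curves in the family.
- **(T3)** For every $\ell$ and $k$, the noise summed over the first $k$ ages credited to $\ell$ has absolute value at most $L\sqrt k$.

For every $\theta$, a nudge is typical with probability at least $1-e^{-2L}$. To see this, use Lemma 1(b) for (T1). For (T2), take a union bound over the grid of mesh $1/M$, and extend using Lemma 1(a) and $\|\xi\|_M\le L\sqrt M$. For (T3), note that $\ell(j)$ is determined before $\xi_j$ is drawn. In all, there are at most $(2T)^{2d+3}$ Gaussian tail events, each of probability at most $2e^{-L^2/2}$.

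Let $I_j$ indicate that the cell $(\ell(j),z_{\ell(j)})$ is active. This is also determined before $\xi_j$ is drawn.

**Lemma 4 (Credited Payoffs Are Small).** *There is $1\le B\lesssim1$ such that every typical nudge and admissible $\tau$ satisfy the following.*

*(a) If $\tau\ge t_\ell$, every age secured at $\ell$ is at most $\tau$.*

*(b) $\|\mu(\theta)-\mu(z_\ell)\|_{t_\ell}\le B$.*

*(c) If an active cell $\gamma=(\ell,z)$ is visited, then $|Z_\ell|\le Bw_\gamma$ and $Z_\ell^2\le Bw_\gamma\eta\tau$.*

*(d) For every $s\le\tau$, $\sum_{j\le s}(1-I_j)|\mu_j(\theta)-\lambda|\le B\eta s$.*

*Proof.* Write $t=t_\ell$ and $\mu_j=\mu_j(\theta)$. For $\ell\ge2$ we have $t\le2t_{\ell-1}$.

(a) If $j$ is secured at $\ell$ and $t<i\le j$, monotonicity gives
$$\hat\mu_i\ge\mu_j-e_t\ge\hat\mu_j-2e_t>\lambda+e_i.$$
So the rule continues through age $j$.

(b) The nearest grid point $\theta^\circ$ satisfies $|\mu_j(\theta^\circ)-\mu_j|\le A/\sqrt t$ for all $j$. By (T2), it is compatible. Hence $z_\ell$ is compatible too.

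Put $\delta=\mu(\theta)-\mu(z_\ell)$ and $s=t_{\ell-1}$. Compatibility and (T2) give $\|\delta\|_s^2\le9LA(1+\|\delta\|_s)$, so $\|\delta\|_s\lesssim1$. Lemma 1(b) gives
$$|\delta_j|\le A(2+\|\delta\|_{j-1})/\sqrt j.$$
This proves (b) if $t=s+1$. Otherwise $t-s\le s/(4A^2)$, so $\|\delta\|_t\le\|\delta\|_s+1+\frac12\|\delta\|_t$, which again proves (b).

For (c) and (d), we first show that
$$j\le\tau,\ \ell(j)=\ell\quad\Longrightarrow\quad|\mu_j-\lambda|\le10e_t.\tag{6}$$
For $\ell=1$, this holds because $e_1\ge2L$. Let $\ell\ge2$.

If $j$ is secured at $\ell$, it is not secured at $\ell-1$. Thus $0<\mu_j-\lambda\le3e_{t_{\ell-1}}+e_j\le6e_t$.

Otherwise $j$ lies in layer $\ell$, and $e_j\le\sqrt2e_t$. Admissibility gives $\mu_j\ge\lambda-2e_j$. The last layer endpoint $t'\le j/2$ exceeds $j/4$, and $j$ is not secured there. Thus $\mu_j\le\lambda+3e_{t'}+e_j\le\lambda+7e_j$. This proves (6).

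Let $N$ count the ages $j\le\tau$ credited to $\ell$, and let $m=m_{(\ell,z_\ell)}$. By (6) and the choice of $z_\ell$, we have $N\le m_{(\ell,\theta^\circ)}\le m$.

(c) We have $|\tilde Y_\ell|\le2|Y_\ell|+1$, and $\tilde Y_\ell=0$ when $Y_\ell=0$. So (a), (6) and (T3) give
$$|Z_\ell|\lesssim N/\sqrt t+\sqrt N.$$
For an active cell, both $m/\sqrt t$ and $\sqrt m$ are at most $w_\gamma$. Also $N\le\min\{m,\tau\}$ and $t\le2\tau$, so $Z_\ell^2\lesssim m\tau/t=w_\gamma\eta\tau$.

(d) Consider a layer whose cell is inactive and which is credited with $N'\ge1$ ages $j\le s$. Then $t\le2s$, and by (6) its contribution is $\lesssim N'/\sqrt t$. If $\eta^2t>1$, this ratio is at most $\eta s$. Otherwise $N'\le m<\eta^2t^2$, and the ratio is at most $\eta t\le2\eta s$. Sum over layers. ∎

**Lemma 5 (Scores Approximate Values).** *There is $\epsilon\lesssim\eta$ such that, for every prior $F$:*

*(a) Every admissible $\tau$ has $U(F,\tau)\le V_\lambda(F,\tau)+\epsilon\,\mathbb E_F\tau$.*

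*(b) For every rule $\tau^*$, some admissible $\tau$ has $U(F,\tau)\ge V_{\lambda+\epsilon}(F,\tau^*)$.*

*Proof.* For a typical nudge, neither clipping has any effect. By Lemma 4(a), the sum of its active payoffs, averaged over rounding, equals $\sum_{j\le\tau}I_j(X_j-\lambda)$. Atypical nudges contribute $\lesssim Me^{-L}/\eta\le\eta$ in expectation. Since $I_j\mathbb 1\{j\le\tau\}$ is predictable, the noise has mean zero, and
$$\Big|U(F,\tau)-\mathbb E_F\sum_{j\le\tau}I_j(\mu_j-\lambda)\Big|\lesssim\eta.$$
Lemma 4(d) now gives (a).

For (b), follow $\tau^*$, but stop before the first age $j\ge2$ with $\hat\mu_j<\lambda-e_j$. Call the resulting time $\tau^\circ$. Then continue for as long as the next forecast satisfies $\hat\mu_j>\lambda+e_j$. This defines an admissible $\tau\ge\tau^\circ$.

For a typical nudge, the ages in $(\tau^\circ,\tau]$ have $\mu_j>\lambda$. By monotonicity, those in $(\tau^\circ,\tau^*]$ have $\mu_j<\lambda$. Lemma 4(d), applied at $s=\tau^\circ$, yields
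$$\sum_{j\le\tau}I_j(\mu_j-\lambda)\ge\sum_{j\le\tau^\circ}(\mu_j-\lambda)-B\eta\tau^\circ\ge\sum_{j\le\tau^*}(\mu_j-\lambda-B\eta).$$
Take expectations, and absorb the errors of size $\lesssim\eta$ using $\tau^*\ge1$. ∎

### D.2. Proof of Lemma 2

Fix $\gamma=(\ell,z)$. On records whose path $x$ has length $s$, use the reference measure $\mathcal N((\mu_j(z))_{j\le s},\mathrm{Id})$ times counting measure in $y$. Let $\chi_\tau(x)$ indicate that $\gamma$ is visited and $\tau\wedge t_\ell=s$ along $x$. The total Gaussian mass of $\{\chi_\tau=1\}$, summed over $s$, is at most one.

For $s=t_\ell$, put $q_y(\theta)=\mathbb P_\theta(\tilde Y_\ell=y)$. For $s<t_\ell$, put $q_y=\mathbb 1\{y=0\}$. Given $\theta$, the variable $\tilde Y_\ell$ is independent of $x$. The density of the record is therefore $\chi_\tau f_F$, where
$$f_F(x,y)=\int e^{h_x(\theta)}q_y(\theta)\,F(d\theta),$$
$$h_x(\theta)=\langle x-\mu(z),\mu(\theta)-\mu(z)\rangle_s-\tfrac12\|\mu(\theta)-\mu(z)\|_s^2.$$

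Let $\Theta_\gamma=\{\theta:\|\mu(\theta)-\mu(z)\|_{t_\ell}\le B\}$ and $H=4LA(1+B)+2B^2$. Call $x$ *regular* if $\|x\|_\infty\le2L$ and $|h_x|\le H$ on $\Theta_\gamma$. By (T1), (T2) and Lemma 4(b), a typical nudge that visits $\gamma$ has $\theta\in\Theta_\gamma$ and a regular path. Discarding all other $\theta$ and $x$ changes the measure by at most $e^{-2L}$.

For regular $x$, replace each $\mu_j(\theta)$ in $h_x$ by a polynomial accurate to $e^{-H-4L}$, using Lemma 1(c). This changes $h_x$ by at most $e^{-H-3L}$. Next replace the exponential by its Taylor polynomial of degree $O(H+L)$. We obtain a polynomial $p_x(\theta)$ of degree $\lesssim1$ that is within $e^{-2L}$ of $e^{h_x}$ on $\Theta_\gamma$.

The argument of the Taylor polynomial is $O(L^2M)$ on the whole cube, so $\log(1+\sup|p_x|)\lesssim1$. Expand $p_x$ in the tensor Chebyshev polynomials $\mathsf T_\alpha$ of the cube. Each coefficient has absolute value at most $2^d\sup|p_x|$.

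Let $v(F)$ list the numbers $\int_{\Theta_\gamma}\mathsf T_\alpha q_y\,dF$, for both versions of $q_y$. There are $\lesssim1$ of them, and each lies in $[-1,1]$. The density
$$\chi_\tau(x)\,\mathbb 1\{x\text{ regular}\}\int_{\Theta_\gamma}p_x\,q_y\,dF$$
is linear in $v(F)$ and defines $\mathcal A_\tau$. Since $\sum_yq_y=1$, the total error is at most $2e^{-2L}$. The operator norm is at most $e^D$ for some $D\lesssim1$, and we pad $v$ with zeros to that dimension. ∎

### D.3. The Clean Event

Let $\bar\tau_n$ be the expected length of episode $n$ given the past. Define records using the complete reward sequences. They agree with the records computed by the algorithm whenever the nudge is typical.

For $|u|\le1$, we have
$$e^{-u/4-u^2/16}\le1-u/4,\qquad e^{u/4+u^2/16}\le1+(u+u^2)/4.$$
These inequalities give exponential supermartingales. Apply Ville's inequality and a union bound over types, cells, tests and the $O(L)$ stages. With probability at least $1-e^{-L/2}$, all nudges are typical, and the following hold at all times within each stage:
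$$\sum_n\big[P^\gamma_{F_\kappa,\tau_n}(u)-u_n-u_n^2/4\big]\le\beta,\qquad\sum_n\big[u_n+u_n^2/4-P^\gamma_{F_\kappa,\tau_n}(u+u^2)\big]\le\beta,\tag{7}$$
$$\sum_n\tau_n\le2\sum_n\bar\tau_n+ML,\qquad\sum_n\bar\tau_n\le2\sum_n\tau_n+2ML.\tag{8}$$
The sums in (7) are over one type. The bounds in (8) use the standard exponential supermartingales for $\tau_n/M\in[0,1]$.

We work on this *clean event*. By the first inequality in (7), the true priors are never refuted. Lemma 5(b) then shows that
$$\text{a stage can halt only if }\lambda^*<\lambda+\epsilon.\tag{9}$$

**Lemma 6 (Total Error in a Cell).** *Fix a stage, a type with true prior $F$, and an active cell. Omit the cell superscript on $P$, and let $\hat F_n$ be the prior chosen in the $n$-th episode of that type. Then $\sum_n\Delta_n\lesssim1$, where*
$$\Delta_n=\sup_{|u|\le1}\big\{(P_{\hat F_n,\tau_n}-P_{F,\tau_n})(u)-P_{F,\tau_n}(u^2)\big\}.$$

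*Proof.* Put $v_n=v(\hat F_n)-v(F)$ and
$$\varphi_k(v)=\sup_{|u|\le1}\big\{(\mathcal A_{\tau_k}v)(u)-P_{F,\tau_k}(u^2)\big\}.$$
These functions are nonnegative, convex and even, and are bounded by $e^D\|v\|_\infty$. Replacing $u$ by $su$ shows that $\varphi_k(sv)\ge s^2\varphi_k(v)$. Also $|\Delta_n-\varphi_n(v_n)|\le2e^{-L}$ and $\varphi_n(v_n)\le3$.

Let $G,G'$ be the representatives of $F,\hat F_n$. The test $u=u_{G,G'}$ maximizes $(f_{G'}-f_G)u-f_Gu^2$ pointwise over $[-1,1]$. It therefore attains the corresponding supremum for every rule at once. Allowing for the approximation errors, for every $k<n$,
$$\varphi_k(v_n)\le P_{G',\tau_k}(u)-P_{F,\tau_k}(u+u^2)+O(e^{-L}).$$
Since $\hat F_n$ is not refuted, (3) and the second inequality in (7) give $\sum_{k<n}\varphi_k(v_n)\le2\beta+2$. Apply Lemma 3 with $b=2\beta+5$. ∎

**Lemma 7 (Shortfall of a Stage).** *There is a number $\Gamma$, independent of the priors and the charge, with $\max\{M,\epsilon T\}\le\Gamma\lesssim\eta T+KW$, such that every stage satisfies*
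$$\sum_n\big[c_{\kappa_n}-V_\lambda(F_{\kappa_n},\tau_n)\big]\le\Gamma.$$

*Proof.* Use $u=\bar Z_\gamma/(Bw_\gamma)$ in the definition of $\Delta_n$ for each active cell, which we now write $\Delta_{n,\gamma}$. This gives
$$U(\hat F_n,\tau_n)-U(F_{\kappa_n},\tau_n)\le\sum_{\gamma\text{ active}}\Big[Bw_\gamma\Delta_{n,\gamma}+\frac{P^\gamma_{F_{\kappa_n},\tau_n}(\bar Z_\gamma^2)}{Bw_\gamma}\Big].$$
A nudge visits at most one cell per layer. By Lemma 4(c), the second terms sum to $\lesssim\eta\bar\tau_n$, including the contribution of atypical nudges. By Lemma 6 and (2), the first terms sum to $\lesssim KW$ over the whole stage.

The algorithm ensures $c_{\kappa_n}\le U(\hat F_n,\tau_n)$. Lemma 5(a) therefore bounds the shortfall by $\lesssim KW+\eta\sum_n\bar\tau_n$. Finally, (8) gives $\sum_n\bar\tau_n\lesssim T$. ∎

### D.4. Proof of Theorem 3

Using every nudge $M$ times has regret $\lesssim T$, which settles the case $\epsilon>1$. Assume $\epsilon\le1$, so that every charge used satisfies $|\lambda|\le L$.

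On the clean event, the search interval always contains $\lambda^*$. This holds initially. If a stage in the loop halts, (9) and $\epsilon\le\Gamma/T<\omega/4$ justify the update.

If instead the stage uses its allotted rounds, (8) gives $\sum_n\bar\tau_n\ge4\Gamma/\omega$. Since $V_{\lambda^*}(F_\kappa,\tau)\le c_\kappa$ always, Lemma 7 gives
$$(\lambda-\lambda^*)\sum_n\bar\tau_n\le\Gamma.$$
Thus $\lambda^*\ge\lambda-\omega/4$, which justifies the other update.

Each update multiplies the width by $3/4$, so there are $O(L)$ stages. By (9), the final stage never halts.

A stage contributes at most
$$\Gamma+(\lambda^*-\lambda)^+\sum_n\bar\tau_n$$
to the sum in (1). Within the loop, $\lambda^*-\lambda\le\omega$ and $\sum_n\bar\tau_n\lesssim\Gamma/\omega+M$. In the final stage, $\lambda^*-\lambda\le9\Gamma/T$ and $\sum_n\bar\tau_n\lesssim T$. Every stage therefore contributes $\lesssim\Gamma$.

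Off the clean event, the sum in (1) is $\lesssim MT$, which contributes $\lesssim1$ in expectation. Hence $\mathfrak R(T)\lesssim\eta T+KW$.

For $d\le3$, choose $\eta=\sqrt{KM/T}$. For $d\ge4$, choose
$$\eta=\min\{M^{(d-1)/4}\sqrt{K/T},\ (KM/T)^{1/(d-1)}\}.$$
Both choices lie in $[T^{-1/2},1]$ and make $KW\le\eta T$. ∎

Corollary 1 follows from Theorems 2(a) and 3, because setting $\theta_2=0$ in Example 1 gives the constant curves.
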